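# The Exact Barrier to State Tracking With Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

With hard attention, a chain of thought (CoT) lets a Transformer simulate any finite automaton. Kraus et al. (2026) showed that C-RASP CoTs, which are guaranteed to length-generalize over a finite alphabet, stay inside $\mathsf{TC}^0$. This leaves open which tasks CoT does help with, and whether actual softmax Transformers share the limit. We answer both questions for regular languages, without complexity assumptions. Each component of the minimal automaton has a quotient, its *core*, that can be tracked by counting. A regular language has a C-RASP CoT exactly when every component covers its core with an **abelian** group. The same condition characterizes what a single softmax Transformer without positional encodings can decide with CoT at inverse-polynomial margin. If the weights may depend on the maximum input length $N$ and have size $N^{o(1)}$, the condition becomes **nilpotent**. Both conditions are decidable in polynomial time, and a linear CoT suffices whenever any CoT does. In particular, permutations of three objects cannot be tracked with a CoT of any length, although this task is in $\mathsf{TC}^0$. That impossibility extends to RoPE Transformers with smooth activations.

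## 1 Introduction

State tracking is the standard example of what CoT should provide. Without CoT, Transformers are confined to $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). With a linear CoT and hard attention, they recognize every regular language (Merrill & Sabharwal, 2024).

Kraus et al. (2026) asked how much of this survives when the CoT must generalize to longer inputs. They proved that, over a finite alphabet, every language with a C-RASP[Pos] CoT lies in $\mathsf{TC}^0$. They then recovered universality using a growing vocabulary of signpost tokens.

Their barrier leaves three gaps.

- It is one-sided. PARITY has a C-RASP CoT, but the theorem says nothing about other tasks in $\mathsf{TC}^0$.
- It excludes a regular language only if $\mathsf{TC}^0\ne\mathsf{NC}^1$.
- It concerns an idealized model. A real Transformer has real-valued keys and values, and a long CoT might extract much more from them than counts.

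We close these gaps for regular languages. Our **first key result** (Theorem 3.5) determines exactly which of them have a C-RASP CoT. It also shows that a single softmax Transformer, with arbitrary real weights and standard nonlinearities, can decide exactly the same ones at inverse-polynomial margin. The lower bound holds for all weights, so it holds for every training procedure. For a finite group, the criterion is that the group is abelian.

Our **second key result** (Theorem 3.6) allows the Transformer to be retuned for each maximum input length, with weights of subpolynomial size. This helps, and we determine by how much: abelian groups are replaced by nilpotent groups. The whole gain is already achieved by multiplying attention logits by $\log N$.

## 2 Background

### 2.1 Related Work

**C-RASP with and without CoT.** Jiang et al. (2026) give C-RASP CoTs for permutation-invariant and letter-bounded languages, which covers abelian groups. Their lower bound uses automaton size, so it excludes no regular language. Yang et al. (2026) characterize the regular languages of C-RASP *without* CoT by repeatedly extracting bounded counters. Our core is a version of their construction, and the idea of driving unbounded counters away from their thresholds also appears there. We determine what CoT adds to the core, and we treat real-valued attention.

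**Limits of softmax attention.** One token has vanishing influence on a fixed Transformer with Lipschitz activations (Hahn, 2020). Qiao et al. (2026) deduce impossibility results for CoT at constant margin. Such first-order estimates do not reach margin $1/n$, where C-RASP operates. Our arguments work to every polynomial order.

**Algebra and state tracking.** Without CoT or limits on attention sharpness, the dividing line is solvability, conditionally on $\mathsf{TC}^0\neq\mathsf{NC}^1$ (Liu et al., 2023; Petty et al., 2026). The link between subword counts and nilpotent groups is classical (Magnus, 1935; Mal'cev, 1953; Eilenberg, 1976; Thérien, 1983). Related expansions are applied to sequence models by Heo et al. (2026) and Sarkar et al. (2026).

### 2.2 Theoretical Framework: C-RASP

A C-RASP program (Yang & Chiang, 2024) is a finite list of Boolean and integer operations evaluated at each position $i$. Boolean operations are token tests, connectives and comparisons of integers. Integer operations are prefix counts $\#[j\le i]\,P(j)$, the constant $1$, sums, differences and conditionals. C-RASP[Pos] adds periodic position predicates and look-back by a fixed distance.

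A CoT program selects its next token through Boolean output clauses. Such programs length-generalize in the learning model of Huang et al. (2025); see Jiang et al. (2026, Proposition 2.3).

## 3 Theoretical Results

### 3.1 Formalizing State Tracking With CoT

A model reads $\langle BOS\rangle\,w\,\langle END\rangle$, with $\langle BOS\rangle$ at position $0$, and generates greedily over a finite alphabet. It *decides* $\mathcal L$ if it always finishes with $\langle SEP\rangle$, the membership bit of $w$, and $\langle EOS\rangle$. The end marker corresponds to the trace delimiter in the experiments of Kraus et al. We place no bound on the CoT length.

**Definition 3.1 (Softmax Transformer).** A Transformer is a finite list of *gates*, each producing a real number at every position. A gate is one of the following:

1. a function of the current token;
2. an affine function of earlier gates at the same position;
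3. a smooth function of earlier gates at the same position, where the function and each of its derivatives grow at most polynomially;
4. a ReLU or Heaviside function of an earlier gate;
5. an attention average $\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}v_j\big/\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}$, where $\mathbf q,\mathbf k,v$ consist of earlier gates.

Designated gates are the output logits.

This includes any fixed depth and number of heads, residual connections, ReLU, GELU, SwiGLU, and layer normalization with a positive stabilizer. Positional encodings are added in Section 3.4.

**Definition 3.2 (Margin).** The *margin* of a run is the minimum of the absolute values of all Heaviside inputs and of the gaps between the two largest logits at generation steps.

A *family* $(T_N)$ has a fixed list of gates. Its embeddings and affine weights may depend arbitrarily on $N$ and have size at most $N^{o(1)}$. The family *decides $\mathcal L$ at polynomial margin* if, for some $c$ and all large $N$, $T_N$ decides all inputs of length at most $N$ with margin at least $N^{-c}$. A *single Transformer* does so if the constant family does.

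The margin condition ensures that every evaluation accurate to sufficiently many, $O(\log N)$, bits produces the same trace.

Now let $\mathcal A$ be the minimal automaton of a regular language $\mathcal L$. A *component* $K$ is a strongly connected component of $\mathcal A$, together with its internal transitions.

**Definition 3.3 (Core).** Given a partition of $K$, a *counter* is a map $h:K\to\mathbb Z$ whose increment $h(p\cdot a)-h(p)$ on internal transitions depends only on $a$ and the class of $p$. Start with one class. Repeatedly split classes by the values of all counters, until nothing changes. The *core* $\bar K$ is the resulting quotient graph. It has an edge $([p],a)$ from $[p]$ to $[p\cdot a]$ for each internal transition.

By induction on the rounds, equivalent states that both have an internal $a$-transition have equivalent successors. So the core is deterministic.

**Definition 3.4 (Type).** $K$ *covers* its core if, for every core edge $(v,a)$, reading $a$ maps the class $v$ bijectively onto the target class. The core loops at a class then induce a group of permutations of that class, the *monodromy group*. Up to isomorphism it does not depend on the class.

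The language has *abelian type* if every component covers its core with abelian monodromy group. *Nilpotent type* is defined in the same way.

### 3.2 One Transformer for all lengths

**Theorem 3.5.** *For a regular language $\mathcal L$, the following are equivalent.*

1. *A C-RASP program decides $\mathcal L$ with CoT.*
2. *A single softmax Transformer decides $\mathcal L$ with CoT at polynomial margin.*
3. *$\mathcal L$ has abelian type.*

*When they hold, a CoT of length $O(n)$ suffices in (1) and (2).*

The construction tracks the core while reading the input. The CoT then reduces the number of uses of each core edge modulo a constant, as in the value-change trace for PARITY of Kraus et al.

The hard direction is (2)⇒(3). After a suitable prefix, the Transformer sees a short stretch of input only through its subword counts, up to any polynomial accuracy. This forces nilpotence. Moreover, a single Transformer can record the order of two blocks only with a weight that decays with position. We cancel these decaying effects against each other, while leaving exactly one net exchange of two blocks. This forces commutativity. The proof is in Appendices A.1–A.4.

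### 3.3 One Transformer for each maximum length

**Theorem 3.6.** *For a regular language $\mathcal L$, the following are equivalent.*

1. *Some family decides $\mathcal L$ with CoT at polynomial margin.*
2. *Some family does so with a CoT of length $O(n)$, and depends on $N$ only through a factor $\log N$ in its attention logits.*
3. *$\mathcal L$ has nilpotent type.*

Knowing $N$ lets the Transformer place weight $N^{B}$ on $\langle BOS\rangle$. The softmax denominator is then nearly constant, so attention computes sums whose weights do not decay. Nested sums give subword counts. The proof is in Appendices A.1–A.3.

**Corollary 3.7.** *Given a DFA, the conditions of both theorems are decidable in polynomial time.*

*Proof.* Minimize the DFA. Each of the at most $|K|$ rounds in Definition 3.3 solves a rational linear system. The covering condition is checked edge by edge. The monodromy group has one explicit generator per edge (Lemma A.1). Commutativity and nilpotence of permutation groups are testable in polynomial time (Furst et al., 1980). ∎

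### 3.4 Positional encodings

A letter is *neutral* if it fixes every state of $\mathcal A$.

**Theorem 3.8.** *Let $\mathcal L$ be regular with a neutral letter.*

1. *If a C-RASP[Pos] program decides $\mathcal L$ with CoT, then $\mathcal L$ has abelian type.*
2. *Theorem 3.6 remains true for families with periodic positional encodings and relative attention biases of fixed finite range.*
3. *For families without ReLU and Heaviside gates, nilpotent type remains necessary when sinusoidal or rotary encodings of arbitrary frequencies are also allowed.*

The proof is in Appendix A.5.

## 4 Consequences for State-Tracking Tasks

The word problem of a finite group $G$ asks whether a sequence of elements multiplies to $1$. Its minimal automaton is the Cayley graph. Every letter has finite order, so every counter is constant. The core is therefore one vertex, and the monodromy group is $G$.

**Corollary 4.1.** *At polynomial margin, the word problem of $G$ is solvable with CoT by a single Transformer if and only if $G$ is abelian. It is solvable by a family if and only if $G$ is nilpotent. It has a C-RASP[Pos] CoT if and only if $G$ is abelian.*

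| Task | Monodromy | C-RASP or single Transformer | Family |
|---|---|---|---|
| PARITY | $\mathbb Z_2$ | yes | yes |
| $(ab+ba)^*$ with an even number of $ba$ blocks | $\mathbb Z_2$ | yes | yes |
| Quaternion group | $Q_8$ | no | yes |
| Permutations of three or five objects | $S_3$, $S_5$ | no | no |
| Last value written (flip-flop) | not a cover | no | no |
| $(ab+aabb)^*$ | not a cover | no | no |

Suppose that the flip-flop's input instead uses the letters $0{\to}1$, $1{\to}0$ and *keep*, with inconsistent logs rejected. The stored value is then a counter, and the task becomes solvable. So value-change logs help when they are present in the input, but a CoT cannot reconstruct them afterwards.

## 5 Discussion

**Comparison to the $\mathsf{TC}^0$ barrier.** Every task in the table except $S_5$ is in $\mathsf{TC}^0$. The actual barrier therefore lies well inside that class, and would remain even if $\mathsf{TC}^0=\mathsf{NC}^1$. Theorem 3.5 also supports C-RASP as a model: on regular languages, it predicts exactly what one real Transformer can do with CoT.

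**Scope.** The results are asymptotic and do not estimate the length at which a trained model fails. They do not cover growing vocabularies, growing width or polynomially large weights. Nor do they cover computations that rely on superpolynomially small margins or on a particular rounding rule. For a single Transformer with RoPE and smooth activations, we prove that nilpotence is necessary and leave open whether commutativity is.

## 6 Conclusion

On regular languages, CoT adds one abelian cover to what counting can already track. Knowing the maximum input length extends this to one nilpotent cover. Longer reasoning adds nothing further.

## A Appendix

### A.1 CoT constructions

Write $\binom yu$ for the number of occurrences of $u$ as a scattered subword of $y$. A *summing program* is a C-RASP program that may also form $\sum_{1\le j\le i}C(j)$ for an integer operation $C$. Sums over $j<i$ are obtained by subtracting the current term.

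**Lemma A.1.** *Suppose $\mathcal L$ has nilpotent type. There are constants $k,m$ and a summing program with outputs $C_1,\dots,C_s\in[0,n^k]$, constant from $\langle END\rangle$ onwards, whose residues modulo $m$ determine the final state. For abelian type, we can take $k=1$ and a C-RASP program.*

*Proof.* **Tracking the core.** Suppose a C-RASP predicate marks the input positions after some time. Start $\mathcal A$ at that time in a state $p\in K$. We claim that, for each partition in Definition 3.3, the class of the state just before position $i$ is definable as long as that state is in $K$.

This is trivial for the first partition. Given it for one partition, the current value of a counter $h$ is $h(p)$ plus an integer combination of the counts of earlier pairs (class, letter). Comparing finitely many counters with constants gives the next partition.

By the covering condition, the run leaves $K$ exactly at the first position whose pair (class, letter) is not a core edge. So we can define the exit position, the exit letter, and the core edge used at each earlier position. Let $y$ be this core path. Nested sums compute its subword counts, because
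$$\binom y{ue}=\sum_{j:\,y_j=e}\binom{y_1\cdots y_{j-1}}{u}.\tag{1}$$

**Recovering the state.** Identify each class with $[p]$ along a fixed core path from $[p]$. Each edge $e$ then acts as a permutation $\varphi(e)$ of $[p]$. Closing paths by a fixed return path writes $\varphi(e)$ as a quotient of two loop permutations. Hence the $\varphi(e)$ generate the monodromy group $G$.

The state after $y$ is determined by $\varphi(y)$ and the endpoint of $y$. The endpoint is the only vertex $v$ at which entries minus exits plus $\mathbf 1[v=[p]]$ equals $1$ rather than $0$. So it is determined by the edge counts modulo any $m\ge2$.

If $G$ is abelian, edge counts modulo $|G|$ determine $\varphi(y)$. If $G$ is nilpotent, it is the product of its Sylow subgroups, which we treat separately. For an $\ell$-group, the augmentation ideal of $\mathbb F_\ell[G]$ is nilpotent. Hence only boundedly long $u$ contribute to the classical expansion
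$$\varphi(y)=\sum_u\binom yu\prod_j(\varphi(u_j)-1).$$

**Changing components.** Apply this construction to every sequence of at most $|\mathcal A|$ hypothetical entry states, starting each segment after the previous exit. Record exit letters as counts with values $0$ and $1$. The residues for the first segment determine the true second entry state. That selects the residues to use for the second segment, and so on. ∎

**Lemma A.2.** *A CoT of length $O(n)$ computes these residues. It is a summing program, and a C-RASP program in the abelian case.*

*Proof.* Put $B_d(t)=\binom{t+d-1}{d}$, with $B_0=1$. For each output $C$, run phases $d=k,\dots,1$. Each begins with a delimiter and continues with some number $t_d$ of counted tokens. The value $B_d(t_d)$ is a $d$-fold prefix sum restricted to those tokens, and $B_d(t+1)=\sum_{d'\le d}B_{d'}(t)$.

Emit another counted token exactly when
$$B_d(t_d+1)+\sum_{d'>d}B_{d'}(t_{d'})\le C.$$
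The remainder after phase $d$ is less than $B_{d-1}(t_d+1)$. Therefore $t_1\le\dots\le t_k=O(n)$, and finally $C=\sum_dB_d(t_d)$.

Let each token carry the current phase and all phase lengths so far modulo $m\,k!$. This is a finite amount of information, and it determines every $C\bmod m$. The program then emits a verdict token, and recovers the verdict after $\langle SEP\rangle$ by counting. ∎

**Lemma A.3.** *A C-RASP CoT of linear length is realized at polynomial margin by a single Transformer. The CoT of Lemma A.2 is realized by a family as in Theorem 3.6(2).*

*Proof.* The first statement is the usual compilation (Yang & Chiang, 2024; Huang et al., 2025). Uniform attention stores an integer $C$ as $C/(i+1)$. A comparison applies Heaviside to $(C_2-C_1+\frac12)/(i+1)$. Conditionals use
$$Px=\mathrm{ReLU}(x+M(P-1))-\mathrm{ReLU}(-x+M(P-1))\qquad(P\in\{0,1\},\ |x|\le M).$$

For the second statement we make the softmax denominator nearly constant, a device also used by Giannou et al. (2023), by means of the logarithmic scaling of Chiang & Cholak (2022). We claim that, for every integer operation $C$, every $r$ and every large integer $B$, we can compute $N^{-B}(C+O(N^{-r}))$ at all positions $1\le i\le O(N)$. Boolean operations are computed exactly. We argue by induction on the program.

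Give $\langle BOS\rangle$ logit $b\log N$ and value $0$, and give all other positions logit $0$. Attention then returns
$$\frac{\sum_{1\le j\le i}v_j}{N^b+i}=N^{-b}\big(1+O(N^{1-b})\big)\sum_{1\le j\le i}v_j.$$
All integers in the program are polynomially bounded. So this implements counts and sums, if we compute the summands to accuracy $r+1$ and take $b$ large.

The constant $1$ is the count of position $1$, which is recognized by thresholding $1/(i+1)$. Sums, differences, conditionals and comparisons use a common $B$. Comparisons then have margin at least $N^{-B}/4$. Adding the $\langle BOS\rangle$ indicator to their Heaviside inputs secures the margin at position $0$, whose results are unused. ∎

These lemmas prove that condition (3) implies the other conditions in Theorems 3.5 and 3.6.

### A.2 Polynomials on paths

Fix a state $p$ in a component $K$, and let $E$ be the edge set of $\bar K$. All core paths below start at $[p]$, and are fed to a model by reading their letters. A *true loop* is a core loop that is the image of a loop at $p$ in $K$. Other core loops might take $p$ out of $K$.

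Let $I$ be the ideal generated by $E$ in the free algebra $\mathbb R\langle E\rangle$. The *signature* of a path is
$$\sigma(y)=\prod_j(1+y_j)=\sum_{|u|\le k}\binom yu\,u\pmod{I^{k+1}}.$$
It lies in the group $1+I$, which is nilpotent, and abelian if $k=1$. Write $y\equiv_ky'$ when signatures agree.

A *polynomial* of degree at most $k$ is a linear function of $\sigma(y)$. We use three closure properties, each with bounded growth of the degree.

- Products of polynomials are polynomials: group pairs of subword occurrences by their union.
- For fixed $u,u'$, the map $y\mapsto P(uyu')$ is a polynomial. Since $\sigma(u')$ is invertible, a polynomial in $y$ is also a polynomial in $yu'$.
- By (1), $\sum_{j:\,y_j=e}P(y_1\cdots y_j)$ is a polynomial.

**Lemma A.4.** *For every submonoid $M$ of $1+I$, the set $M^{-1}M$ is a group. For every core loop $w$, there are $m\ge1$ and true loops $x,x'$ with $xw^m\equiv_kx'$. Moreover, $\sigma(w)$ is a linear combination of signatures of true loops.*

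*Proof.* Given $a,b\in M$, form the Thue–Morse words $u_1=a$, $v_1=b$, $u_{j+1}=u_jv_j$, $v_{j+1}=v_ju_j$. The difference $u_{j+1}-v_{j+1}$ is the ring commutator of $u_j-1$ and $v_j-u_j$. So $u_j-v_j\in I^j$, and $u_{k+1}=v_{k+1}$. One of these words ends in $a$ and the other in $b$. Thus $ab^{-1}\in M^{-1}M$, which proves the first claim.

Suppose $f:E\to\mathbb Q$ sums to zero on all true loops. Summing $f$ along paths from $p$ gives a well-defined function on $K$, a multiple of which is a counter for the final partition. It is therefore constant on classes, so $f$ vanishes on all cycles of $\bar K$. Hence true loops generate a finite-index subgroup of the cycle lattice $H_1(\bar K;\mathbb Z)$.

The group $\Gamma=\sigma(\pi_1(\bar K,[p]))$ is finitely generated and nilpotent, and its abelianization is a quotient of this lattice. In such a group, a subgroup whose image in the abelianization has finite index itself has finite index. (Iterated commutators map tensor powers of the abelianization onto the lower central factors.) So some $\sigma(w)^m$ lies in the group generated by true loops. By the first claim, it equals $\sigma(x)^{-1}\sigma(x')$.

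Finally, signatures of true loops span a unital algebra. Inverses and $m$-th roots in $1+I$ are given by terminating power series, so this algebra contains $\sigma(w)$. ∎

We will twice use the following fact.

**(F)** Let $g$ be an ordinary polynomial of degree at most $D$ in $J$ variables. Suppose $g(0)=0$ and some coefficient has size at least $\nu$. Then, for every integer $M\ge1$, we have $|g|\ge\Omega_{D,J}(M\nu)$ somewhere on $\{0,M,\dots,DM\}^J$.

Indeed, the maximum over $\{0,\dots,D\}^J$ is a norm on such polynomials. Apply equivalence of norms to $s\mapsto g(Ms)$.

**Lemma A.5 (Fixing a sign).** *For each $k$ there is $d$ with the following property. Given $R\ge2$, a core vertex $v$ and a polynomial $P$ of degree at most $k$, there is a true loop $x$ of length at most $R^d$ such that $P(xy)$ has the same sign ($+$, $-$ or $0$) for all core paths $y$ of length at most $R$ ending at $v$.*

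*Proof.* Appending a fixed return path reduces to core loops $y$. By Lemma A.4, there is a finite set $\mathcal B$ of true loops whose signatures form a basis for the span of all core-loop signatures. Hence every polynomial $Q$ of degree at most $k$ satisfies
$$|Q(y)|\le C_0(1+|y|)^k\max_{b\in\mathcal B}|Q(b)|.\tag{2}$$

Put $\rho=2C_0(1+R)^k$ and start with the empty loop $x_0$. At round $j$, let
$$\nu_j=\max_{b\in\mathcal B}|P(x_jb)-P(x_j)|.$$
If $\rho\nu_j\le|P(x_j)|$, stop. By (2), $|P(x_jy)-P(x_j)|\le|P(x_j)|/2$ for $|y|\le R$, as required.

Otherwise, apply (F) to $s\mapsto P(x_jb^s)-P(x_j)$ for a maximizing $b$. Some $s=O(\rho)$ makes its size at least $3\rho\nu_j$. With $x_{j+1}=x_jb^s$, we get
$$|P(x_{j+1})|\ge2\rho\nu_j>2|P(x_j)|.$$
After $j\ge1$ rounds, this and (2) give
$$2^j\rho\nu_0\le|P(x_j)|\le\rho\nu_0+O((j\rho)^k)\,\nu_0.$$
So there are $O(\log\rho)$ rounds, and the final loop has length $O(\rho\log\rho)$. ∎

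### A.3 The nilpotent barrier

Fix a family deciding $\mathcal L$ with margin $N^{-c}$, and put $r=c+1$. The notation $\tilde O$ hides factors $N^{o(1)}$. All gates are $\tilde O(1)$ on all strings.

For an attention gate and an input $X$, define the following sums over the positions of $\langle BOS\rangle X$:
$$W_X(\mathbf q)=\sum_je^{\langle\mathbf q,\mathbf k_j\rangle},\qquad V_X(\mathbf q)=\sum_je^{\langle\mathbf q,\mathbf k_j\rangle}v_j.$$

**Lemma A.6.** *Let $X,X'$ be inputs of length at most $N/2$. Suppose that, uniformly over attention gates and possible queries,*
$$|W_X-W_{X'}|+|V_X-V_{X'}|\le\tilde O(N^{-r})\,W_X.$$
*Then, for large $N$, they lead to the same state of $\mathcal A$.*

*Proof.* Otherwise, append to both a distinguishing suffix of bounded length, then $\langle END\rangle$, then the trace generated on the first extended input.

By induction on the gates, values at corresponding appended positions differ by $\tilde O(N^{-r})$. Continuous position-wise gates are $\tilde O(1)$-Lipschitz. For attention, use the hypothesis, and note that changing all logits and values by $\varepsilon$ changes the output by $\tilde O(\varepsilon)$, whatever the number of positions. Heaviside gates agree exactly, by the margin.

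The logit margin now shows that both inputs generate the same trace. One of the two answers is wrong. ∎

**Lemma A.7.** *There is $k$ such that core loops with $y\equiv_ky'$ satisfy $p\cdot y=p\cdot y'$. If a C-RASP program decides $\mathcal L$ with CoT, the same holds with $k=1$.*

*Proof.* A *frame* consists of a constant $\delta>0$ and, for each large $N$, an input $x_N$ leading to $p$. Its *window* is the set of nonempty core paths of length at most $N^\delta$. Write $f(y)$ for the value of a gate at the end of $x_Ny$.

Call $f$ *tame* if, for each edge $e$, there are a number $f_e$ and a polynomial $P_e$ such that
$$f(y)=f_e+\tilde O(N^{-\delta}),\qquad f(y)=P_e(y)+\tilde O(N^{-r})$$
for all $y$ in the window ending in $e$. Both may depend on $N$, but the degree must be bounded.

We *refine* a frame by appending a true loop of length at most $N^\delta/2$ to $x_N$ and decreasing $\delta$. Tame gates remain tame. Start with a fixed word and $\delta=1/4$. We make the gates tame in order, using boundedly many refinements.

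**Embedding, affine and smooth gates.** The first two cases are immediate. For a smooth gate, Taylor-expand around the constants $f_e$ to order $\lceil r/\delta\rceil$ and substitute the polynomials.

**ReLU and Heaviside gates.** Apply Lemma A.5 to each $P_e$ in turn, with $R$ a sufficiently small power of $N$. After these refinements, each $P_e$ has constant sign on the window paths ending in $e$. So $\mathrm{ReLU}(f)$ equals $P_e$ or $0$, up to $\tilde O(N^{-r})$. For a Heaviside gate, the margin gives $|f|\ge N^{-c}$. Then $f$ has the sign of $P_e$, and the output depends only on $e$.

**Attention gates.** Append $\Theta(N^\delta)$ copies of a true loop using every edge, and shrink the window to length $N^{\delta/2}$. Fix the last edge $e$, and put $W=W_{x_N}(\mathbf q_e)$ for the new prefix.

Each edge $e'$ occurs $\Omega(N^\delta)$ times in the appended part, with key $\mathbf k_{e'}+\tilde O(N^{-\delta})$. Therefore
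$$e^{\langle\mathbf q_e,\mathbf k_{e'}\rangle}=O(N^{-\delta})\,W.$$
Divide the attention numerator and denominator by $W$. They become a constant plus $\tilde O(N^{-\delta/2})$, and $1+\tilde O(N^{-\delta/2})$, respectively.

Next, expand each exponential around a reference logit. For a prefix position use $\langle\mathbf q_e,\mathbf k_j\rangle$. For a window position with edge $e'$ use $\langle\mathbf q_e,\mathbf k_{e'}\rangle$. The deviations are $\tilde O(N^{-\delta})$, and the normalized reference weights sum to $O(1)$. So an expansion of bounded order has total error $\tilde O(N^{-r})$.

Prefix positions contribute polynomials in $y$. Window positions contribute terms $P(y)\sum_{j:\,y_j=e'}P'(y_1\cdots y_j)$, which are also polynomials. A final Taylor expansion of the quotient shows that the gate is tame.

**Comparing two loops.** Now all gates are tame. For an arbitrary possible query $\mathbf q$, the $n_e$ positions of $y$ with edge $e$ contribute
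$$e^{\langle\mathbf q,\mathbf k_e\rangle}\big(Q_{e,\mathbf q}(y)+n_e\tilde O(N^{-r})\big)$$
to $V_{x_Ny}(\mathbf q)$, and an expression of the same form to $W_{x_Ny}(\mathbf q)$. The polynomials have degree at most some $k\ge1$ independent of $N$, $\mathbf q$ and $y$. These positions also contribute at least $\frac12n_ee^{\langle\mathbf q,\mathbf k_e\rangle}$ to $W_{x_Ny}(\mathbf q)$. For fixed $y\equiv_ky'$ and large $N$, Lemma A.6 therefore applies to $x_Ny$ and $x_Ny'$.

**C-RASP.** Run the same induction with an exact invariant: given the last edge, Boolean operations are constant and integer operations have degree at most one. Lemma A.5 handles comparisons, and the other operations preserve the invariant directly. Each prefix count is then an affine function of the edge counts alone. If $y\equiv_1y'$, all prefix counts agree after $x_Ny$ and $x_Ny'$. The program then behaves identically on every common nonempty continuation, of any length. ∎

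**Proof of (1)⇒(3) in Theorems 3.5 and 3.6.** Choose $k$ that works for all states, with $k=1$ for C-RASP. By Lemmas A.4 and A.7, every core loop $w$ at $[p]$ satisfies $p\cdot w^m=p$ for some $m\ge1$. This holds for every $p$. So core loops never leave $K$, and they permute their class. Every core edge begins some core loop, so edges act injectively between classes. Strong connectivity makes these maps bijective. Hence $K$ covers its core.

Let $M$ be the monoid of core-loop signatures. By Lemma A.7, the action on the class defines a homomorphism from $M$ onto the monodromy group. A homomorphism into a group extends to the group of fractions $M^{-1}M\le1+I$. So the monodromy group is nilpotent, and it is abelian if $k=1$. ∎

This completes Theorem 3.6. Only (2)⇒(3) of Theorem 3.5 remains.

### A.4 The abelian barrier

We will use inputs made of two blocks $a$ and $b$, where $b$ occurs at a sparse set $A$ of block indices. A single Transformer turns out to see $A$ only through the sums
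$$Z(A)=\sum_{t_1<\dots<t_d\in A}\ \prod_{i=1}^d t_i^{-k_i}(\log t_i)^{m_i},\qquad d,k_i,m_i\ge0.\tag{3}$$
No positive power of $t_i$ occurs.

Fix a bound $D$ on $d$, $k_i$ and $m_i$. Work in the free algebra on symbols $E_{k,m}$ with $0\le k,m\le D$, truncated above word length $D$. Put
$$Y(t)=\sum_{k,m}t^{-k}(\log t)^mE_{k,m},\qquad\pi_S(A)=\prod_{t\in A}\big(1+Y(t/S)\big),$$
with factors in increasing order. For every $S>0$, the linear functions of $\pi_S(A)$ are exactly the linear combinations of the sums (3) with bound $D$.

The first lemma is a noncommutative form of Richardson extrapolation.

**Lemma A.8.** *For every $B$ there are a finite set $\Lambda$ of positive rationals and maps $\eta,\eta':\Lambda\to\{0,1\}$ with $\sum\eta-\sum\eta'=1$, such that the sets $A=\{S\lambda+\eta(\lambda)\}$ and $A'=\{S\lambda+\eta'(\lambda)\}$ satisfy*
$$\pi_1(A)-\pi_1(A')=O(S^{-B})\qquad(S\to\infty).$$

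*Proof.* **Multipliers.** For every integer $j\ge1$ and every $\gamma>0$, we first find distinct rationals $x_i\in(1,1+\gamma)$ and signs $\epsilon_i$ with
$$\sum_i\epsilon_i=1,\qquad\sum_i\epsilon_ix_i^j=0.\tag{4}$$

Take $h$ large, and place $h+1$ points with sign $+$ near $1$. Slide a cluster of $h$ points with sign $-$ from just above them towards $1+\gamma/2$. The signed sum of $j$-th powers changes sign. Perturbing a zero gives rational points whose signed sum is nonzero and arbitrarily small.

Cancel this remainder by a finite difference, as in Wright (1934):
$$\sum_{\omega\in\{0,1\}^j}(-1)^{j-|\omega|}(x+\omega\cdot u)^j=j!\,u_1\cdots u_j.$$
Take a rational $x\in(1+\gamma/2,1+\gamma)$, fix small rationals $u_1,\dots,u_{j-1}$ with distinct subset sums, and solve for $u_j$. The new signs sum to zero. All points are distinct when the remainder is small enough. This proves (4).

**Cancellation.** For any $(\Lambda,\eta,\eta')$, the difference $\Delta(S)=\pi_1(A)-\pi_1(A')$ has an asymptotic expansion in terms $S^{-j}(\log S)^m$ with $m\le D^2$. Terms with $j=0$ cancel, since they do not depend on the offsets. We discard terms with $j>B$. Order the finitely many remaining terms by increasing word length $d$, then increasing $j$, then decreasing $m$.

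Start with $\Lambda=\{1\}$, $\eta=1$, $\eta'=0$, and use one stage for each triple $(d,j,m)$. At that stage, take multipliers satisfying (4) and replace $\Lambda$ by the union of the copies $\Lambda/x_i$. Interchange $\eta$ and $\eta'$ in the copies with $\epsilon_i=-1$. The offset difference stays $1$.

The multipliers are chosen in advance, from the last stage to the first. We take the earlier ranges so narrow that, at every stage, the copies occupy disjoint intervals. Telescoping the product then gives
$$\Delta_{\rm new}(S)=\sum_i\epsilon_i\,L_i\,\Delta(S/x_i)\,R_i,$$
where $L_i$ and $R_i$ have empty-word coefficient $1$.

Suppose all terms before $(d,j,m)$ vanish in $\Delta$. In word lengths up to $d$, the new difference is $\sum_i\epsilon_i\Delta(S/x_i)$. So the earlier terms still vanish, and the current term is multiplied by $\sum_i\epsilon_ix_i^j=0$. After the last stage, $\Delta(S)=O(S^{-B})$. ∎

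**Lemma A.9.** *There is $d_0$, depending on $D$, with the following property. Let $\rho\ge2$ and $S\ge\rho^{d_0}$, and let $Q$ be a linear combination of the sums (3). There are $S'\in[S,\rho^{d_0}S]$ and a set $A_*\subset[S,S')$ of at most $\rho^{d_0}$ integers such that, for all finite $A\subset[S',\infty)$,*
$$|Q(A_*\cup A)-Q(A_*)|\le\rho^{-1}|Q(A_*)|\cdot\|\pi_{S'}(A)\|_1.$$

*Proof.* We use the doubling argument of Lemma A.5. Put $S_j=2^jS$ and $A_0=\emptyset$. Given $A_j\subset[S,S_j)$, write
$$Q(A_j\cup A)=Q(A_j)+\lambda_j(\pi_{S_j}(A))\qquad(A\subset[S_j,\infty)),$$
where $\lambda_j$ is linear and $\lambda_j(1)=0$. Let $\nu_j$ be the largest size of a coefficient of $\lambda_j$. If $\rho\nu_j\le|Q(A_j)|$, we are done.

For the other case, fix once and for all points $1<\tau_1<\dots<\tau_J<2$ in $D$ consecutive groups, such that the $Y(\tau)$ in each group span the symbols $E_{k,m}$. This is possible because the functions $\tau^{-k}(\log\tau)^m$ are linearly independent on every interval. Ordered products of the $Y(\tau_h)$ then span the algebra. Consequently the polynomial
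$$g(s)=\lambda_j\Big(\prod_h(1+Y(\tau_h))^{s_h}\Big)$$
has a coefficient of size $\Omega(\nu_j)$. By (F), $|g(s)|\ge4\rho\nu_j$ for some nonnegative integers $s_h=O(\rho)$.

Form $A_{j+1}$ by adding $s_h$ consecutive integers starting at $\lceil\tau_hS_j\rceil$, for each $h$. Using these actual positions changes the value $g(s)$ by $O(\rho^{D+1}/S)\nu_j\le\rho\nu_j$. Therefore
$$|Q(A_{j+1})|\ge2\rho\nu_j>2|Q(A_j)|.$$
Since $\|\pi_S(A_j)\|_1\le(j\rho)^{O(1)}$, we obtain $2^j\rho\nu_0\le(j\rho)^{O(1)}\nu_0$. The process stops after $O(\log\rho)$ rounds. ∎

**Proof of (2)⇒(3) in Theorem 3.5.** By Theorem 3.6, $\mathcal L$ has nilpotent type. Suppose some monodromy group $G$ is not abelian.

**Two blocks.** Take an element of the second center of $G$ that is not central. It gives core loops $a_0,b_0$ whose permutations have a central commutator $z\ne1$.

Write the ratio of their lengths as $u:v$ in lowest terms, and choose integers with $iu+jv=1$. Put $a=a_0^ib_0^j$ and $b=a_0^{i+v}b_0^{j-u}$, after adding the same large multiple of $|G|$ to all four exponents. These loops have equal length $\ell$, and their commutator is $z^{\pm1}$.

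The group $G$ is transitive on its class, so the central element $z$ has no fixed point. Thus one net exchange of adjacent blocks $ab$ and $ba$ always changes the final state.

**Frames.** A frame now has constants $0<\delta<\alpha<\beta\le1/2$ and, for $N$ in an infinite set, a prefix. The prefix is a fixed word leading to the class, followed by blocks $a$ or $b$ with indices $t<N^\alpha$. The window consists of continuations by blocks with indices in $[N^\alpha,N^\beta]$, where the set $A$ of $b$-indices has size at most $N^\delta$. The *type* $\tau$ of a position is its block letter together with its offset in the block.

Let $\mathcal F$ consist of the linear combinations of functions
$$t^{-k}(\log t)^m\,Z(A\cap[0,t)),\qquad k,m\ge0,$$
with all indices bounded independently of $N$ and coefficients at most $N^{O(1)}$. It has three closure properties.

- It is closed under products, by merging the ordered index sets in (3).
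- It is closed under summation over earlier indices in $A$, by the definition (3).
- Summing an element of $t^{-1}\mathcal F$ over all earlier window indices gives an element of $\mathcal F$, up to any prescribed inverse power of $N$.

For the third property, interchange the order of summation. For $k\ge1$ and any $B$, Euler–Maclaurin gives
$$\sum_{u\le s<t}s^{-k}(\log s)^m=\Phi(t)-\Phi(u)+O(u^{-B}),\qquad\Phi\in\mathbb R[t^{-1},\log t].$$

Call a gate *stationary* if, at window positions of type $\tau$ in block $t$,
$$f=f_\tau+O(N^{-\delta}),\qquad f=f_\tau+t^{-1}F_\tau+O(N^{-r}),\qquad F_\tau\in\mathcal F.$$
The constant $f_\tau$ may depend on $N$. Stationarity survives fixing an initial part of the window as part of the prefix, shrinking $[\alpha,\beta]$, decreasing $\delta$, and passing to a subsequence of $N$.

We make all gates stationary in order. The Transformer is fixed, so all its gates are bounded. Embeddings and affine gates are immediate, and smooth gates follow by Taylor expansion.

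**Attention gates.** Let $\mathbf h_i$ be the vector of earlier gates. Attention is a quotient of two averages $\frac1{i+1}\sum_{j\le i}g(\mathbf h_i,\mathbf h_j)$, where $g$ is smooth and the denominator is bounded below. Expanding in $\mathbf h_i$ around $\mathbf h_\tau$ reduces the problem to averages of smooth functions $\psi(\mathbf h_j)$.

The prefix contributes a constant of size $O(N^\alpha)$ to their sum. Up to $O(N^{-r})$, a window block $s$ contributes $c_a+s^{-1}F_a$ or $c_b+s^{-1}F_b$, according to its letter. Sum the first expression over all earlier window blocks, add the difference over those in $A$, and add the current partial block. The closure properties give
$$\sum_{j\le i}\psi(\mathbf h_j)=c_at+F+O(tN^{-r}),\qquad F\in\mathcal F.\tag{5}$$

Now $i+1$ equals $\ell t$ plus a constant depending on the offset. Expanding its reciprocal in powers of $1/t$ gives the required form, with constant $c_a/\ell$. The average differs from this constant by $O(N^\alpha/t+N^{-\delta})$. We extend the prefix by $a$-blocks to increase $\alpha$, and then decrease $\delta$. The gate is now stationary.

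**ReLU and Heaviside gates.** Treat the types one at a time. Write
$$f_\tau+t^{-1}F_\tau=\sum_{k,m}t^{-k}(\log t)^m\,Q_{k,m}(A\cap[0,t)).\tag{6}$$
Apply Lemma A.9 to each $Q_{k,m}$ in turn, with $S$ the start of the window and $\rho$ a small power of $N$. Each time, move $A_*$ into the prefix and start the new window beyond $S'$. On this window $\|\pi_{S'}(A)\|_1\le N^{D\delta+o(1)}$, which is $o(\rho)$ once $\delta$ is small. Afterwards $Q_{k,m}=p_{k,m}(1+o(1))$ uniformly on the window, for numbers $p_{k,m}$ depending on $N$.

Put $t=N^\theta$ and $w_k=\max_m|p_{k,m}|(\log N)^m$. Along a subsequence, (6) is either identically zero or has the form
$$\sum_kN^{-k\theta}w_k\big(p_k(\theta)+o(1)\big),$$
where we omit indices with $w_k=0$ and each $p_k$ is a fixed nonzero polynomial.

Pass to a further subsequence on which each $\log_N(w_k/\max_{k'}w_{k'})$ converges in $[-\infty,0]$. The slopes $-k$ are distinct, so one term dominates by a power of $N$ on some subinterval of $[\alpha,\beta]$. Shrink this interval to avoid the roots of its $p_k$, and use it as the new window. Then (6) has constant sign.

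As in Lemma A.7, ReLU now returns its input or zero, up to $O(N^{-r})$. Heaviside is constant, by the margin. Both are stationary.

**The collision.** All gates are now stationary. End the input at block $t=\lfloor N^\beta\rfloor$, with $a$ as the last block. Formula (5) applies to $W_X(\mathbf q)$ and $V_X(\mathbf q)$, with bounds uniform in the bounded query $\mathbf q$. Also, $W_X(\mathbf q)=\Theta(t)$.

Apply Lemma A.8 with $D$ covering all indices that occur and with $B$ large. Choose $S=\Theta(N^{(\alpha+\beta)/2})$ divisible by the denominators in $\Lambda$. For large $N$, the sets $A$ and $A'$ lie in the window. The coefficients of $F$ are polynomially bounded, so its two values differ by $O(N^{-r})$.

By Lemma A.6, the two inputs reach the same state. But $\sum\eta-\sum\eta'=1$, so they differ by one net exchange of adjacent blocks. Their final states are different, a contradiction. ∎

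### A.5 Positional encodings

**Proof of Theorem 3.8.** It suffices to extend Lemma A.7, since the algebraic deduction after it and the constructions are unchanged.

**Padding.** Follow every input letter by $M-1$ neutral letters. Take $M$ divisible by all periods and larger than the sum of all look-back distances plus one. A window position is now a pair $(y,s)$, where $y$ is the core path read so far and $0\le s<M$ counts the subsequent padding letters.

For a parameter $\lambda$, define its *type* as (last edge of $y$, $s$) if $s\le\lambda$, and (endpoint of $y$, $s$) otherwise. Define tameness with types in place of last edges. Initially $\lambda=0$. Token embeddings and periodic encodings depend only on the type. Increasing $\lambda$ preserves tameness, and Lemma A.5 applies to each type.

**Sums.** Consider a sum of type-dependent polynomials over the window positions up to $(y,s)$. It equals the sum over all the padded blocks of $y$, minus the terms at $(y,s')$ with $s'>s$. The first part is a polynomial in $y$. The types in the second part are determined by the type of $(y,s)$. So the arguments for counts and attention are unchanged.

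**Look-back.** For a gate that looks back at most $w$ positions, increase $\lambda$ by $w$. Each position it looks at has the form $(y,s')$, or lies at an offset above the old $\lambda$ in the preceding block. In the latter case, its type is given by the source of the last edge of $y$.

In both cases the old type of that position is determined by the new type of $(y,s)$, and its polynomials are polynomials in $y$. One extra refinement ensures that these positions lie in the previous window.

For a relative bias, treat the last $w+1$ attention terms individually and include their reference weights in the normalizer $W$. The remaining sum is handled as before.

**Comparing two loops.** Nonempty loops $y\equiv_ky'$ have the same length and endpoint. So the positions of a common continuation align, and the final positions accessible by look-back have the same types. Their gates agree up to $\tilde O(N^{-r})$, and exactly for C-RASP. The attention sums, with or without these final positions, agree as before. The proof of Lemma A.6 therefore applies. This gives parts (1) and (2).

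**Rotary encodings.** RoPE is obtained by multiplying queries and keys by gates $\cos(\theta i)$ and $\sin(\theta i)$, for finitely many frequencies $\theta$. By Dirichlet's theorem, we can replace $M$ by a multiple of size $O(N^{1/4})$ such that every $M\theta$ is within $N^{-\gamma}$ of $2\pi\mathbb Z$. Here $\gamma>0$ is a constant.

At $(y,s)$, the phase is then $\phi_s+|y|\omega$ with $|\omega|\le N^{-\gamma}$. If we start with $\delta\le\min(\gamma/2,1/4)$, the new gates are tame uniformly in $s$.

The number of types now grows with $N$. Only the ReLU and Heaviside step treats types one at a time, and that step is absent. All other estimates are uniform in the type. In the attention step, each type still occurs $\Omega(N^\delta)$ times in the appended part and at most $N^{\delta/2}$ times in the window. The inputs have length $O(\sqrt N)$. This gives part (3). ∎

The same proof applies when every letter, including the neutral one, is spelled by a code word of a fixed length; start with $\lambda$ equal to that length. Every element of $A_5$ is a product of exactly four transpositions. So all three parts also rule out tracking five objects under pairwise swaps, the permutation task of Kraus et al., when no signposts are supplied.
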